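# A sharp computational threshold for the sparse conditional Gaussian graphical model with one genetic marker

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse conditional Gaussian graphical model (*cGGM*) of Yin and Li (2011) estimates a gene network jointly with the effects of genetic markers. Without markers its Lasso-penalized likelihood is convex. We determine the worst-case cost of adding one marker, coded ±1. Let $p$ be the number of genes, $\tilde\gamma$ the least squares marker effects, $S$ the residual covariance matrix, and $\lambda,\rho$ the penalties on the effects and on the concentration matrix. If $\rho p\le\lambda_{\min}(S)$ or $\lambda\|\tilde\gamma\|_1\le2$, the global minimum can be reached within $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. An $\varepsilon$-stationary point can then be found in time polynomial in the input size and $\log(1/\varepsilon)$. Both constants are sharp. If both inequalities are relaxed by any fixed factor above one, the first task is NP-hard and the second is CLS-hard, even when $S$ is nearly the identity. Without restrictions on the data or penalties, it is NP-hard to come within an additive error $p^c$ of the minimum, for some $c>0$.

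*Key words:* Computational complexity, eQTL, Gaussian graphical model, regularization, seemingly unrelated regression.

## 1. Introduction

In a genetical genomics study, two genes can be correlated merely because the same marker regulates both. The *cGGM* of Yin and Li (2011) aims to remove such links by estimating sparse marker effects together with a sparse concentration matrix. Rothman, Levina and Zhu (2010) proposed nearly the same estimator for multivariate regression. The objective is convex in each block of parameters, but not jointly. Yin and Li showed that coordinate descent converges to a stationary point, and noted that this point need not be the global minimizer.

Later work has mostly taken two routes. One bounds the statistical error of alternating minimization when the data follow the model [Jain and Tewari (2015), Lin et al. (2016), Chen and Banerjee (2018)]. The other replaces the estimator by a two-stage or convex one [Cai et al. (2013), Yuan and Zhang (2014), Molstad (2022)]. It is also known that the likelihood of seemingly unrelated regressions can be multimodal [Drton and Richardson (2004)], and that concave penalties make regression NP-hard [Chen et al. (2017)]. We know of no result on the complexity of the *cGGM* objective itself, in which both penalties are convex.

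With no markers the *cGGM* is the graphical Lasso, which can be solved in polynomial time. In this paper we ask what happens when one adjusts for a single marker. The answer depends on the two numbers $\rho p/\lambda_{\min}(S)$ and $\lambda\|\tilde\gamma\|_1/2$. If either is at most one, the problem reduces to a one-parameter family of convex programs. If both may exceed one, however slightly, the problem can simulate any quadratic program over a simplex. In the worst case it is then hard even to compute a stationary point to high accuracy.

Section 2 presents the profile likelihood and an algorithm. Section 3 states the theoretical results, and Section 4 constructs the hard data sets. We close with a short discussion. The proofs are in the Appendix.

## 2. The one-marker *cGGM* and penalized likelihood estimation

### 2.1. The model

We observe genotypes $x_i\in\{-1,1\}$ and expression vectors $y_i\in\mathbb R^p$, $i=1,\dots,n$, modeled as $y\mid x\sim\mathcal N(\gamma x,\Theta^{-1})$. Put
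$$\tilde\gamma=\frac1n\sum_i x_iy_i,\qquad S=\frac1n\sum_i y_iy_i'-\tilde\gamma\tilde\gamma',\qquad w=\tilde\gamma-\gamma .$$
For $\lambda,\rho>0$, the estimate minimizes
$$-\log\det\Theta+\operatorname{tr}\{(S+ww')\Theta\}+\lambda\|\gamma\|_1+\rho\sum_{i\ne j}|\theta_{ij}|+\omega\rho\operatorname{tr}\Theta \tag{1}$$
over $\gamma$ and $\Theta\succ0$. Yin and Li take $\omega=1$, and Rothman, Levina and Zhu take $\omega=0$. All our results hold for both. We assume $S+\omega\rho I\succ0$, which is automatic for $\omega=1$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms.

### 2.2. The profile likelihood

Let $\mathcal Z$ be the set of symmetric matrices with diagonal entries $\omega$ and other entries in $[-1,1]$. By the duality of Banerjee, El Ghaoui and d'Aspremont (2008), the minimum of (1) over $\Theta$ is $p+F(\gamma)$, where
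$$F(\gamma)=g(\gamma)+\lambda\|\gamma\|_1,\qquad g(\gamma)=\max_{Z\in\mathcal Z}\log\det(S+\rho Z+ww'). \tag{2}$$
Only positive definite matrices are allowed in the maximum. Such a matrix $W=S+\rho Z+ww'$ is the unique maximizer exactly when $\Theta=W^{-1}$ satisfies $Z_{ij}=\operatorname{sgn}\theta_{ij}$ at its nonzero off-diagonal entries. For this $\Theta$, define
$$h=\Theta w,\qquad a=w'\Theta w .$$
Danskin's theorem gives $\nabla g=-2h$.

We call $\gamma$ an *$\varepsilon$-minimizer* if $F(\gamma)\le\min F+\varepsilon$. We call it *$\varepsilon$-stationary* if $\|2h-\lambda z\|_\infty\le\varepsilon$ for some $z\in\partial\|\gamma\|_1$. The case $\varepsilon=0$ gives the stationary points of (1).

**Lemma 1.** *For all $\gamma$ and $d$ for which the expression in braces is positive,*
$$g(\gamma-d)\ge g(\gamma)+\log\{(1+d'h)^2+(1-a)\,d'\Theta d\}.$$

This inequality explains the threshold. When $a\le1$, the lower bound can curve downward only through the single linear form $d'h$. When $a>1$, it curves downward in every direction.

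### 2.3. A one-parameter convex algorithm

Consider the conditions
$$\text{(C1)}\quad \rho p\le\lambda_{\min}(S),\qquad\qquad\text{(C2)}\quad \lambda\|\tilde\gamma\|_1\le2 .$$
Given $\nu\in(0,1)$, let $\lambda_1=\lambda$ if (C1) holds, and $\lambda_1=(1-\nu)\lambda$ otherwise. Put
$$\beta_0=\frac{\det(S+\omega\rho I)}{(\operatorname{tr}S+\rho p+4\|\tilde\gamma\|_1^2)^{p-1}},\qquad \beta=\min(\rho,\nu\beta_0/3),$$
$$E(\gamma)=\max\{\det(S+\rho Z+ww'):\ Z\in\mathcal Z,\ S+\rho Z\succeq\beta I\}. \tag{3}$$
Since $\det(M+ww')=\det M+w'\operatorname{adj}(M)w$, the function $E$ is strongly convex with modulus $2\beta^{p-1}$. It is smallest at $\tilde\gamma$. Define
$$\gamma_\tau=\arg\min_\gamma\{\tau E(\gamma)+\lambda_1\|\gamma\|_1\},\qquad \tau\in J=[1/E(0),\,1/E(\tilde\gamma)].$$

*The algorithm.*

1. To find an $\varepsilon$-minimizer, take $\nu=\varepsilon/6$. Compute $\gamma_\tau$ on a geometric grid in $J$ that starts at the left endpoint and has ratio $(1-\nu/2)^{-1}$. Return the point with the smallest $F$.
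2. To find an $\varepsilon$-stationary point, take $\nu=\varepsilon/(2+2\lambda)$ and solve $\tau E(\gamma_\tau)=1$ by bisection.

Searching over one multiplier is a standard device in multiplicative programming [Konno and Kuno (1992)]. What has to be shown here is that the extra constraint in (3) is harmless.

## 3. Theoretical properties

The data, the tuning parameters and $\varepsilon\in(0,1)$ are rational numbers written in binary.

**Theorem 1.** *Suppose that* (C1) *or* (C2) *holds. Then an $\varepsilon$-minimizer can be found in time polynomial in the input size and $1/\varepsilon$. An $\varepsilon$-stationary point can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

Condition (C2) covers a natural statistical regime. Suppose the model holds with true effects $\gamma_0$ and bounded variances, and $\lambda=O(\sqrt{\log p/n})$. Then $\mathbb E\|\tilde\gamma-\gamma_0\|_1=O(p/\sqrt n)$. By Markov's inequality, (C2) holds with probability tending to one if $p\sqrt{\log p}=o(n)$ and $\|\gamma_0\|_1=o(\sqrt{n/\log p})$.

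The class CLS consists of continuous local search problems and equals PPAD ∩ PLS [Fearnley et al. (2023)]. Its hardest problems are believed to have no polynomial-time algorithm.

**Theorem 2.** *Fix $\eta>0$, and consider only one-marker inputs with*
$$\|S-I\|\le\eta,\qquad \rho p\le1+\eta,\qquad \lambda\|\tilde\gamma\|_1\le2+\eta .$$

(a) *Finding a $p^{-3}$-minimizer is NP-hard.*

(b) *Finding an $\varepsilon$-stationary point, with $\varepsilon$ given in binary, is CLS-hard.*

Together the two theorems give a dichotomy.

**Corollary.** *Fix $c_1,c_2>0$ and consider the one-marker inputs with $\rho p\le c_1\lambda_{\min}(S)$ and $\lambda\|\tilde\gamma\|_1\le2c_2$. If $\min(c_1,c_2)\le1$, both running times of Theorem 1 are attainable. If $\min(c_1,c_2)>1$, the first is unattainable unless* P = NP, *and the second is unattainable unless all of* CLS *is solvable in polynomial time.*

Far from the threshold, even a rough approximation is hard.

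**Theorem 3.** *There is a constant $c>0$ such that finding a $p^c$-minimizer for unrestricted one-marker inputs is NP-hard.*

## 4. Construction of the hard data sets

We reduce from maximizing $\pi'Q\pi$ over the probability simplex in $\mathbb R^N$, where $Q$ is symmetric and rational. We use two published results.

* If $Q-\mathbf 1\mathbf 1'$ is the adjacency matrix of a graph with clique number $k$, then the maximum is $2-1/k$ [Motzkin and Straus (1965)].
* Given $Q$ and $\zeta>0$ in binary, it is CLS-hard to find a $\zeta$-KKT point [Ghosh and Hollender (2024)]. This is a point $\pi$ of the simplex with $(Q\pi)_i\ge\max_k(Q\pi)_k-\zeta$ whenever $\pi_i>0$.

After scaling $Q$ and adding a multiple of $\mathbf 1\mathbf 1'$, we may assume that its entries lie in $[1,2]$. After duplicating an index, we may assume that $N$ is a large perfect square.

### 4.1. Model for the concentration matrix and generation of data

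The genes form a set $R$ of $N$ regulators and a set $T$ of $m=4N^{2K}$ targets, where $K$ is a large absolute integer constant. Given rationals $r,\mu,\delta>0$, put
$$\kappa=\frac{mr^2}{1+r^2},\qquad \kappa_1=\frac{mr^2(1-r^2)}{(1+r^2)^2},\qquad \alpha=\frac{\kappa_1\mu^2}{4N(\kappa-1)},\qquad A=\alpha\Big(I+\frac Q{N^2}\Big).$$
Let $L$ be the $m\times N$ matrix whose rows $L_j'$ run equally often through the $2N$ vectors $r\mu(\mathbf 1\p m_i)'$, where $m_i$ is half the $i$th standard basis vector. Its entries lie in $[r\mu/2,3r\mu/2]$, and
$$L'\mathbf 1=mr\mu\mathbf 1,\qquad L'L=mr^2\mu^2\Big(\mathbf 1\mathbf 1'+\frac I{4N}\Big). \tag{4}$$
Define
$$U=\begin{pmatrix}I&0\\L&I\end{pmatrix},\qquad \Theta_0=U'\begin{pmatrix}A&0\\0&I\end{pmatrix}U=\begin{pmatrix}A+L'L&L'\\L&I\end{pmatrix}.$$
Let $Z_0\in\mathcal Z$ have off-diagonal entries 0 between two targets and 1 elsewhere. The instance is
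$$S=\Theta_0^{-1}-\rho Z_0,\qquad \tilde\gamma_R=0,\qquad\tilde\gamma_T=r\mathbf 1,\qquad \lambda=2\kappa\mu-2\kappa_1\mu^2\delta .$$
Thus every regulator is linked to every other gene, and the least squares fit assigns the marker an effect only on the targets.

Lemma 3 below shows that $S\succ0$. To obtain actual data, write $S=\sum_{k=1}^{B^2}s_ks_k'$ with rational vectors $s_k$, some possibly zero. This takes polynomial time: use an $LDL'$ factorization, and split each pivot into rational squares by binary expansion. The $4B^2$ observations $(x,\ x\tilde\gamma\pm Bs_k)$, $x=\pm1$, have exactly the required $\tilde\gamma$ and $S$.

### 4.2. Two settings of the parameters

*Setting I (near the threshold).* Take $\mu=(1+1/N)/\sqrt m$. Choose $r$ of polynomial bit length so that $|4N(\kappa-1)/\mu^2-1|\le1/N$. Take $\rho=r^2$ and any $0<\delta\le\mu N^{-6}$.

*Setting II (far from the threshold).* Take $\mu=2\sqrt N$, $r=N^9/\sqrt m$, $\rho=4r^2$ and $\delta=N^{-6}$.

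In both settings $\kappa>1$, $\alpha=1+O(1/N)$ and $\delta/\mu\le N^{-6}$. Write $v=\gamma_R$ and $s=\mathbf 1'v$, and let
$$\mathcal K=\{\gamma:\ \gamma_T=0,\ v\ge0,\ s\le10\delta\}.$$

**Proposition 1.** *For $K$ and $N$ large enough, the following hold.*

(a) *On $\mathcal K$, entrywise,*
$$h_R-\frac\lambda2\mathbf 1=\kappa_1\mu^2\Big\{(\delta-s)\mathbf 1+\frac{Qv}{4N^3}+O(\delta^2/\mu)\Big\}. \tag{5}$$

(b) *In Setting I, every $\mu\delta^2$-stationary point lies in $\mathcal K$.*

(c) *In Setting II, every global minimizer lies in $\mathcal K$.*

Part (a) says that the marker effects on the regulators solve the quadratic program. Part (b) is the main step, because one easily found stationary point elsewhere would defeat the reduction.

## 5. Conclusions and discussion

One marker is enough to make the *cGGM* intractable in the worst case. This can happen only if the graph penalty exceeds $\lambda_{\min}(S)/p$ and the marker has total least squares effect above $2/\lambda$, as an eQTL hotspot may. Neither bound can be improved.

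The hardness results extend to every fixed number $q$ of markers. Replicate each observation with all sign patterns of $q-1$ additional markers. Setting their effects to zero can only lower the objective. These effects also vanish at every $\varepsilon$-stationary point with $\varepsilon<\lambda$, as one sees by multiplying the stationarity condition by them. We do not know whether Theorem 1 has an analogue with the same constants for $q\ge2$.

Theorems 2 and 3 do not say that typical expression data are hard. Theorem 2(b) uses exponentially small tolerances, so it does not exclude running times polynomial in $1/\varepsilon$. Our algorithm is analyzed through the ellipsoid method, and we have not tested it numerically. The adaptive Lasso version of the *cGGM* is not covered.

## Appendix: Proofs

### A.1. Proof of Lemma 1

The matrix $W_d=W+(w+d)(w+d)'-ww'$ is the candidate in (2) at $\gamma-d$ with the same $Z$. The determinant formula for a rank-two update gives
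$$\frac{\det W_d}{\det W}=\{1+(w+d)'\Theta(w+d)\}(1-a)+(a+d'h)^2=(1+d'h)^2+(1-a)d'\Theta d .$$
At most one eigenvalue of $W_d$ is nonpositive, so a positive determinant implies $W_d\succ0$. ∎

### A.2. Proof of Theorem 1

Let $\ell$ be the input length, including $\varepsilon$. Comparing $\gamma_\tau$ with $0$ and with $\tilde\gamma$ gives
$$E(\tilde\gamma)\le E(\gamma_\tau)\le E(0),\qquad \|\gamma_\tau\|_1\le\|\tilde\gamma\|_1 .$$
Comparing two values of $\tau$ shows that $E(\gamma_\tau)$ is nonincreasing in $\tau$.

On the ball $\|\gamma\|_1\le\|\tilde\gamma\|_1+1$, all matrices in (3) have eigenvalues in $[\beta,2^{\mathrm{poly}(\ell)}]$. Within its affine hull, the feasible set contains a ball of radius $2^{-\mathrm{poly}(\ell)}$ around $\omega I$. By strong concavity of $\log\det$ and strong convexity of $E$, the maximizer in (3), $E$, $\nabla E$ and $\tau\mapsto\gamma_\tau$ have Lipschitz constants $2^{\mathrm{poly}(\ell)}$. The ellipsoid method computes each of them to accuracy $2^{-\mathrm{poly}(\ell)}$ in polynomial time [Grötschel, Lovász and Schrijver (1988), Chapter 4]. The same holds for $g$ and $\nabla g$.

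*Exactness.* Always $\log E\le g$. We claim that equality holds within distance $2^{-\mathrm{poly}(\ell)}$ of $\gamma_\tau$ whenever
$$\tau E(\gamma_\tau)\ge1-\nu/2. \tag{6}$$
Under (C1), every $Z\in\mathcal Z$ has $S+\rho Z\succeq\{\lambda_{\min}(S)-\rho(p-1)\}I\succeq\beta I$, and the claim is immediate.

Otherwise (C2) holds. Let $W$ be the maximizer in (3) at $\gamma_\tau$. Optimality of $\gamma_\tau$ gives $2\tau E\,W^{-1}w=\lambda_1z$ for some $z\in\partial\|\gamma_\tau\|_1$. Hence
$$w'W^{-1}w=\frac{\lambda_1(\tilde\gamma'z-\|\gamma_\tau\|_1)}{2\tau E}\le\frac{1-\nu}{1-\nu/2}\le1-\frac\nu2 .$$
Since $\det W\ge\det(S+\omega\rho I)$, bounding the other eigenvalues by the trace gives $W\succeq\beta_0I$. Therefore
$$S+\rho Z=W-ww'\succeq\nu W/2\succeq\tfrac32\beta I .$$
The constraint in (3) is thus inactive, and it stays inactive nearby. By concavity, $W$ also solves (2).

*Minimization.* Let $\gamma^*$ minimize $F_1=\log E+\lambda_1\|\cdot\|_1\le F$, and put $\tau^*=1/E(\gamma^*)$. Then $\tau^*\in J$, and the first-order condition shows that $\gamma^*=\gamma_{\tau^*}$. Some grid point has $\tau=t\tau^*$ with $1-\nu/2\le t\le1$. It satisfies (6), because $E(\gamma_\tau)\ge E(\gamma^*)$. Using $\log E\le\tau E-\log\tau-1$ and the optimality of $\gamma_\tau$,
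$$F_1(\gamma_\tau)\le F_1(\gamma^*)+t-1-\log t\le\min F+\nu .$$
By exactness, $F(\gamma_\tau)\le F_1(\gamma_\tau)+2\nu\le\min F+\varepsilon/2$. The remaining $\varepsilon/2$ absorbs rounding errors. The grid has $\mathrm{poly}(\ell)/\varepsilon$ points.

*Stationarity.* The function $\tau E(\gamma_\tau)-1$ is nonpositive at the left end of $J$ and nonnegative at the right end. Bisection makes it $2^{-\mathrm{poly}(\ell)}$ in absolute value. Then (6) holds, and $\tau\nabla E=\tau E\,\nabla g$ at $\gamma_\tau$.

Let $\bar\gamma$ and $\bar h$ be rational approximations to $\gamma_\tau$ and its vector $h$. Soft-threshold $\bar\gamma+2\bar h$ at level $\lambda_1$ to obtain $\gamma^+$. Then $\gamma^+$ is within $2^{-\mathrm{poly}(\ell)}$ of $\gamma_\tau$, and $\bar\gamma+2\bar h-\gamma^+\in\lambda_1\partial\|\gamma^+\|_1$. So $\gamma^+$ is $\varepsilon/2$-stationary for $\lambda_1$. As $\lambda-\lambda_1\le\varepsilon/2$, it is $\varepsilon$-stationary for $\lambda$. ∎

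### A.3. Two lemmas on the construction

From now on, $C$ and the constants in $O(\cdot)$ are absolute. We write $o_m$ for a quantity bounded by $N^Cm^{-c}$, where $C,c>0$ do not depend on $K$. We fix $K\ge9$ so large that each such quantity below is at most $N^{-3}$, and then take $N$ large.

For $\gamma=(v,0)$, put
$$D=1+v'Av,\qquad r_j=r-L_j'v,\qquad b_j=L_j+\frac{r_jAv}D,\qquad f(v)=\log D+\sum_{j\in T}\log\Big(1+\frac{r_j^2}D\Big).$$
The next proof uses the maximum determinant completion of a chordal pattern [Grone et al. (1984)]. Closed forms for the graphical Lasso of a related kind appear in Fattahi and Sojoudi (2019).

**Lemma 2.** *Let $\gamma=(v,0)$. If $r_j^2\le\rho$ for all $j$, then $g(\gamma)\ge f(v)-\log\det A$. If also $A-Avv'A/D$ and all $b_j$ have positive entries, then equality holds and*
$$h_j=\frac{r_j}{D+r_j^2}\quad(j\in T),\qquad h_R=\sum_jL_jh_j+\frac{Av}D\Big(\sum_jr_jh_j-1\Big). \tag{7}$$

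*Proof.* Change $Z_0$ by setting $Z_{jk}=-r_jr_k/(\rho D)$ for distinct targets $j,k$. Then $Z\in\mathcal Z$. Let $W=S+\rho Z+ww'$.

We have $Uw=(-v,(r_j)_j)$, and $M\mapsto UMU'$ fixes matrices supported on $T\times T$. So $UWU'$ has regulator block $A^{-1}+vv'$, and the Schur complement of this block is $\operatorname{diag}(1+r_j^2/D)$. Thus $W\succ0$ and $\log\det W=f(v)-\log\det A$. Block inversion gives
$$z'W^{-1}z=z_R'\Big(A-\frac{Avv'A}D\Big)z_R+\sum_j\frac{(z_j+b_j'z_R)^2}{1+r_j^2/D}.$$
Under the positivity conditions, $W^{-1}$ vanishes between distinct targets and is positive elsewhere. Hence $W$ is optimal in (2). Finally, $r-b_j'v=r_j/D$ gives (7). ∎

**Lemma 3.** *The matrix $S$ is positive definite and $\|S^{-1}-\Theta_0\|_F=o_m$. For every $\gamma$, we have $\Theta\preceq C\kappa\Theta_0$ and $\tilde\gamma'\Theta\tilde\gamma\le C\kappa$.*

*Proof.* We have $\|\Theta_0\|\le N^C$ and $\rho\|Z_0\|_F\le2\rho\sqrt{Nm}=o_m$. This gives the first sentence, and also $S^{-1}\preceq2\Theta_0$. Since $\|\Theta_0\|_1\le2m$ and $\rho p\le C\kappa$, it follows that $\rho\|S^{-1}\|_1\le C\kappa$.

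Let $V=S+ww'$. Then $V^{-1}=S^{-1}-uu'$ with $uu'\preceq S^{-1}$. Testing this inequality on the sign vector of $u$ gives $\|u\|_1^2\le\|S^{-1}\|_1$. So $\rho\|V^{-1}\|_1\le C\kappa$.

Let $\psi_i>0$ be the eigenvalues of $V\Theta$. From $W-V=\rho Z$,
$$\sum_i(\psi_i+\psi_i^{-1}-2)+\rho\operatorname{tr}(Z\Theta)=\rho\operatorname{tr}(ZV^{-1})\le C\kappa .$$
Both terms on the left are nonnegative, and $\operatorname{tr}(Z\Theta)\ge\sum_{i\ne j}|\theta_{ij}|$. Hence $\Theta\preceq C\kappa V^{-1}\preceq C\kappa\Theta_0$ and $\rho\sum_{i\neq j}|\theta_{ij}|\le C\kappa$. Moreover,
$$z'\Theta_0^{-1}z=(z_R-L'z_T)'A^{-1}(z_R-L'z_T)+\|z_T\|^2\ge\|z_T\|^2, \tag{8}$$
so $\operatorname{tr}\Theta_{TT}\le2\operatorname{tr}(V\Theta)\le Cm$. Therefore $\tilde\gamma'\Theta\tilde\gamma\le r^2\|\Theta_{TT}\|_1\le C\kappa$. ∎

Put $l=\gamma'h$. At an $\varepsilon$-stationary point with $\varepsilon<\lambda$ we have $l\ge(\lambda-\varepsilon)\|\gamma\|_1/2\ge0$. By Lemma 3,
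$$a+2l+\gamma'\Theta\gamma=\tilde\gamma'\Theta\tilde\gamma\le C\kappa, \tag{9}$$
and all three terms on the left are nonnegative.

### A.4. Proof of Proposition 1(a)

On $\mathcal K$ we have $0\le r_j\le r$ and $b_j>0$. Also $(Av)_i(Av)_k\le400\delta^2<A_{ik}$. So (7) applies.

Let $\phi(t)=t/(1+t^2)$, for which $|\phi''(t)|\le6|t|$. When $\|v\|_1\le10\delta$, using $r\mu\le1$ and $\delta\le\mu$,
$$D=1+O(\delta^2),\qquad h_j=\phi(r)-\phi'(r)L_j'v+O(r\delta^2),\qquad \sum_jr_jh_j=\kappa+O(\kappa\mu\delta).$$
Substituting in (7) and using (4),
$$h_R=\kappa\mu\mathbf 1-\kappa_1\mu^2\Big(s\mathbf 1+\frac v{4N}\Big)+(\kappa-1)Av+O(\kappa\mu\delta^2).$$
By the choice of $\alpha$, $(\kappa-1)A=\kappa_1\mu^2(I+Q/N^2)/(4N)$. This proves (5). The expansion used only (7) and $\|v\|_1\le10\delta$, not the signs of $v$. ∎

### A.5. Proof of Proposition 1(b)

In Setting I, the numbers $\kappa$, $\kappa_1$ and $\rho m=mr^2$ all equal $1+O(1/m)$, and $\rho m>1$. Also $\mu/r=1+1/N+O(1/m)$, $\|L\|=o_m$ and $\|\Theta_0-I\|=O(1/N)$. Lemma 3 gives $\|\Theta\|\le C$ at every $\gamma$.

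Let $\gamma$ be $\mu\delta^2$-stationary. Then
$$\|h\|_\infty\le2r,\qquad h_k\operatorname{sgn}\gamma_k\ge\mu\{1-O(1/m)\}\quad\text{if }\gamma_k\ne0. \tag{10}$$

*Step 1: $a$ is at most slightly above one.* We have $W-ww'=\Theta_0^{-1}+\rho(Z-Z_0)$ and $Wh=w$. By (8) and (10),
$$a(1-a)=h'(W-ww')h\ge\|h_T\|^2-\rho\|h_T\|_1^2-4\rho\|h_R\|_1\|h\|_1\ge-CN/m .$$
So $a\le1+CN/m$. Apply Lemma 1 with $d=\gamma$, using (9). Lemma 2 at $v=0$ gives $g(0)+\log\det A=m\log(1+r^2)$. Together these yield
$$g(\gamma)+\log\det A+2\log(1+l)\le1+CN/m. \tag{11}$$

*Step 2: $\gamma$ is small.* Decompose $(Uw)_T=r\mathbf 1-\gamma_T-Lv$ as $u\mathbf 1/\sqrt m+w_\perp$ with $\mathbf 1'w_\perp=0$. Put $\Delta=1+v'Av+\|w_\perp\|^2$. By (4), (9) and (10),
$$u=\sqrt m\,r-\frac{\mathbf 1'\gamma_T}{\sqrt m}-\sqrt m\,r\mu s,\qquad |u-1|\le l+O(1/m).$$

For $t\in[0,1]$, change $Z_0$ by putting $-t/(\rho m)$ between distinct targets, and use the resulting matrix in (2). After conjugation by $U$, the candidate is
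$$\operatorname{diag}\{A^{-1},\ (1+t/m)I-t\mathbf 1\mathbf 1'/m\}+(Uw)(Uw)'.$$
It is positive definite, and its determinant is at least $(1+t/m)^{m-2}\{(1-t)\Delta+u^2\}/\det A$. With (11), this gives
$$t+\log\{(1-t)\Delta+u^2\}+2\log(1+l)\le1+CN/m. \tag{12}$$

Taking $t=\min(u^2,1)$ yields
$$(1-l)_+^2+2\log(1+l)-1\le CN/m .$$
The left side increases in $l\ge0$ and is at least $l^3/3$ on $[0,1]$. So $l=o_m$ and $u=1+o_m$.

Taking $t=1/\Delta$ in (12) now yields $1/\Delta+\log\Delta-1\le o_m$. Thus $\Delta=1+o_m$, and so $\|\gamma\|=o_m$.

*Step 3: $h$ is close to $\tilde\gamma$.* Mark the quantities at $\gamma=0$ by a circle, and put $G=\Theta-\Theta^\circ$. The sign conditions give $\operatorname{tr}\{(Z-Z^\circ)G\}\ge0$. Since $W,W^\circ\succeq I/C$ and $W^\circ-W=W^\circ GW$,
$$\|G\|_F^2/C\le\operatorname{tr}\{(W^\circ-W)G\}\le\operatorname{tr}\{(\tilde\gamma\tilde\gamma'-ww')G\}\le o_m\|G\|_F .$$
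So $\|G\|_F=o_m$. By (7), $\|h^\circ-\tilde\gamma\|=o_m$. Hence $\|h-\tilde\gamma\|=o_m$ and $a=1+o_m$.

Put $d=\rho(Z-Z_0)h$. Replacing $h$ by $\tilde\gamma$ changes each entry of $d$ by $r\,o_m$. The entries of $Z-Z_0$ lie in $[-1,1]$ on $T\times T$ and in $[-2,0]$ on $R\times T$. Therefore
$$|d_j|\le r(1+o_m)\quad(j\in T),\qquad -3r\le d_i\le r\,o_m\quad(i\in R). \tag{13}$$

*Step 4: the signs of $\gamma$.* The equation $Wh=w$ reads $h=\Theta_0\{(1-a)w-d\}$. Its target rows are
$$h_j=-(1-a)\gamma_j-d_j+r\,o_m .$$
If $\gamma_j\ne0$, Step 1 and (13) give $h_j\operatorname{sgn}\gamma_j\le r(1+o_m)$. This contradicts (10), because $\mu/r=1+1/N+O(1/m)$. Hence $\gamma_T=0$.

The regulator rows are
$$h_R=L'h_T-(1-a)Av-Ad_R .$$
By (4) and Step 3, $L'h_T=\mu(1+o_m)\mathbf 1$ entrywise. Then (10) and (13) give $|1-a|\,\|Av\|_\infty\le Cr$. The absolute row sums of $A-\alpha I$ are $O(1/N)$, so also $|1-a|\,\|v\|_\infty\le Cr$.

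Suppose that $v_i<0$. By Step 1,
$$-(1-a)(Av)_i=\alpha(1-a)|v_i|+O(r/N)\ge-Cr/N .$$
Since $A$ has positive entries, (13) gives $-(Ad_R)_i\ge-r\,o_m$. Thus $h_i>0$, which contradicts (10). Hence $v\ge0$.

*Step 5: $s\le10\delta$.* Now $v\ge0$ and $\|v\|=o_m$, so (7) applies and $0\le r_j\le r(1-\mu s/2)$. As $\phi'\ge1/2$ on $[0,r]$, we have $h_j\le\phi(r)-r\mu s/4$. Also $\sum_jr_jh_j\le\kappa$. So for $i\in R$,
$$h_i\le\kappa\mu-\frac{mr^2\mu^2s}4+2(\kappa-1)s\le\kappa\mu-\frac{\mu^2s}5 .$$
If $v_i>0$, stationarity gives $h_i\ge(\lambda-\mu\delta^2)/2\ge\kappa\mu-2\mu^2\delta$. Hence $s\le10\delta$. ∎

### A.6. Proof of Proposition 1(c)

Let $\gamma$ be a global minimizer, and hence stationary. For $j\in T$, Lemma 3 and (9) give
$$|h_j|\le\sqrt{\theta_{jj}a}\le C\kappa<\lambda/2,$$
because $\mu=2\sqrt N$. So $\gamma_T=0$. Put $\sigma=\|v\|_1$.

Using $Z_0$ in (2) gives $g(\gamma)\ge-\log\det A$. Thus $\lambda\sigma\le g(0)-g(\gamma)\le mr^2$, and $\mu\sigma\le2/3$. It follows that $0\le r_j\le2r$, so the lower bound of Lemma 2 applies.

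Let $H=\sum_j\log(1+r_j^2)\le4mr^2$. Concavity of the logarithm gives $f(v)\ge H/D\ge H-8mr^2\sigma^2$. The second derivative of $\log(1+t^2)$ is at least 1 on $[0,2r]$. So by (4),
$$H\ge f(0)-2\kappa\mu s+\tfrac12mr^2\mu^2s^2 .$$
Since $\mu\sigma\le2/3$, we have $\frac12mr^2\mu^2(\sigma^2-s^2)\le2\kappa\mu(\sigma-s)$. Combining these bounds,
$$0\ge F(\gamma)-F(0)\ge mr^2\sigma\{(\mu^2/2-8)\sigma-2\mu^2\delta\}.$$
Hence $\sigma\le10\delta$. The positivity conditions of Lemma 2 then hold, and therefore so does (5). It gives $h_R>0$, which forces $v\ge0$. ∎

### A.7. Proofs of Theorems 2 and 3

In Setting I we have $\|S-I\|=O(1/N)$, $\rho p=1+o_m$ and $\lambda\|\tilde\gamma\|_1=2+O(1/N)$. The restrictions of Theorem 2 therefore hold for large $N$.

*Stationary points.* Use Setting I, and let $\gamma$ be $\mu\delta^2$-stationary. By Proposition 1, $\gamma\in\mathcal K$ and
$$\delta-s+\frac{(Qv)_i}{4N^3}\le C\delta^2/\mu\qquad\text{for all }i\in R.$$
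The left side is at least $-C\delta^2/\mu$ when $v_i>0$. As $Qv\ge0$, we get $s\ge\delta/2$. Hence $v/s$ is a $CN^3\delta/\mu$-KKT point for $Q$. Choosing $\delta=\mu N^{-6}\min(\zeta,1)$ proves Theorem 2(b).

*Minimizers.* In either setting, the minimum of $F$ is attained in $\mathcal K$. For $v=t\delta\pi$, with $\pi$ in the simplex and $0\le t\le10$, integrating (5) gives
$$F(\gamma)-F(0)=\kappa_1\mu^2\delta^2\Big\{t^2\Big(1-\frac{\pi'Q\pi}{4N^3}\Big)-2t+O(N^{-6})\Big\}.$$
Let $Q-\mathbf 1\mathbf 1'$ be the adjacency matrix of a graph with clique number $k$. By the Motzkin–Straus theorem,
$$\min F-F(0)=-\kappa_1\mu^2\delta^2\Big\{\Big(1-\frac{2-1/k}{4N^3}\Big)^{-1}+O(N^{-6})\Big\}.$$
For different $k$, the leading terms in braces differ by at least $N^{-5}/4$. So knowing $\min F-F(0)$ to within $\kappa_1\mu^2\delta^2N^{-6}$ determines $k$. Values of $F$ can be computed to this accuracy in polynomial time.

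In Setting I with $\delta=\mu N^{-6}$, this tolerance is at least $2p^{-3}$. In Setting II it is at least $2N\ge2p^{1/(3K)}$. Computing the clique number is NP-hard, so Theorems 2(a) and 3 follow. ∎

---

*Correction to Section 4.1.* The formula for the rows of $L$ is misprinted there. The $2N$ vectors are $r\mu(\mathbf 1\pm e_i/2)'$, $i=1,\dots,N$, where $e_i$ is the $i$th standard basis vector. Equation (4) and all proofs use this definition.
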